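# An optimal dequantization of distance estimation in every norm

Claude

*Autonomous unpublished manuscript*

*Abstract:* Quantum algorithms for clustering rest on estimating the distance between two long vectors from a few qubits. This paper determines what that ability is worth in an arbitrary finite-dimensional norm. Suppose that two parties holding arbitrary vectors can tell distance at most $1$ from distance at least $D$ by exchanging $s$ qubits, with any number of rounds and any prior entanglement. We prove that classical sketches of a constant number of bits, made with shared randomness, then tell distance at most $1$ from distance at least $O(s^2D)$. The exponent $2$ is optimal. The least achievable value of $s^2D$ is, up to constants, the distortion with which the norm embeds linearly in $\ell_{3/4}$. Some loss polynomial in $s$ remains necessary even if the classical parties may exchange $2^{s^c}$ bits, for a constant $c>0$. The example is an explicit instance of the trace Lasso, a norm from statistical learning, for which we give a quantum algorithm that is also efficient in time.

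&nbsp;

Lloyd, Mohseni and Rebentrost [1] proposed that quantum computers could assign and cluster vectors in time logarithmic in their number and dimension. Their algorithms are built on one primitive, the estimation of a distance. They extended the primitive to nonlinear metrics, and argued that it protects the owner of the data, who hands over very few qubits. Tang [2] showed that their Euclidean assignment algorithm has a classical counterpart when the data can be sampled, and her method now covers much of low-rank linear algebra [3]. Such results treat particular algorithms in Euclidean geometry. They leave open what an arbitrary quantum algorithm can do with an arbitrary norm.

The question is one of communication. Quantum communication is exponentially stronger than classical communication for several promise problems [4-7], so no general simulation is available. Quantum sketches for Hamming and $\ell_1$ distance were given in [8], for parties who share no randomness. With shared randomness, Indyk [9] gave classical sketches of constant size for $\ell_p$, $0<p\le2$. The closest work to ours is the converse due to Andoni, Krauthgamer and Razenshteyn [10]: a norm with a classical protocol of $s$ bits and approximation factor $D$ embeds in $\ell_{3/4}$ with distortion $O(sD)$. Their proof uses a direct sum theorem for classical information [11], and does not apply to quantum protocols.

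This paper shows that a quantum protocol of $s$ qubits, for any norm, can be replaced by a classical sketch of constant size at the price of a factor $O(s^2)$ in the approximation. The constants do not depend on the norm or the dimension. In particular, a family of norms can be estimated to a polylogarithmic factor with polylogarithmically many qubits exactly when it can be so estimated with bits. We then exhibit a norm for which the factor $s^2$ is needed, up to logarithms.

Finally, we ask whether a longer classical conversation can avoid the loss. It cannot. For the trace Lasso [12] of a Hadamard design, a quantum computer estimates every distance to relative error $\epsilon$ with $s$ qubits, while classical parties need $2^{s^{\Omega(1)}}$ bits even to come within a factor $s^{\Omega(1)}$. The classical bound holds for the information revealed as well as for the bits sent. For the simplest of these norms, supervised cluster assignment has both of the exponential advantages sought in [1], in time and in privacy.

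*Data preparation and access:*

Let $X=(\mathbb R^N,\|\cdot\|)$ be a normed space. An owner holds $x\in\mathbb R^N$ and a user holds $y\in\mathbb R^N$. A protocol *has factor* $D>1$ if it accepts whenever $\|x-y\|\le1$ and rejects whenever $\|x-y\|\ge D$, each with probability at least $2/3$. Rescaling moves the threshold to any other value. The cost is the worst-case number of qubits or bits sent in both directions, and is taken to be at least one. Quantum parties may share any entangled state, and all parties share randomness. A *sketch* is a classical protocol in which both vectors are mapped to short strings by the same random map, and the decision is made from the two strings.

The model contains that of [1]. Let each vector be pre-processed separately, in any way, into a table in quantum random access memory (qRAM) with $w$-bit words and addresses. An algorithm that makes $t$ queries in superposition gives a protocol of $O(tw)$ qubits: the user sends the query register to the owner and gets it back. A call to a unitary that prepares $|x\rangle$ likewise costs $O(\log N)$ qubits. Fourier transforms, swap tests and all other processing by the user are free. In the same way, a lower bound on classical communication applies to every classical data structure built separately for each vector, including the sampling structures of [2-3].

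*Dequantization for every norm:*

For $1\le q\le2$, the type constant $T_q$ of $X$ is the least number such that $\mathbb E\|\sum_j\pm w_j\|^q\le T_q^q\sum_j\|w_j\|^q$ for all finite families $w_j$, with independent uniform signs. The triangle inequality gives $T_1=1$.

**Theorem 1.** *If a finite-dimensional normed space has a quantum protocol with cost $s$ and factor $D$, then it has a classical sketch of $O(1)$ bits with factor $O(s^2D)$. More generally, the factor can be taken to be $O(T_q\,s^{2/q}D)$ for any $1\le q\le2$. All implied constants are absolute.*

The idea is to hide one long vector in a sum of many short ones. If there is no sketch, duality supplies short vectors that mask the long ones at every Fourier frequency. The protocol's acceptance probability is then close to a polynomial of degree $O(s)$ in the rate at which long vectors are added, and such a polynomial cannot change quickly. Random sums and duality are used in [10]. The passage from a quantum protocol to a univariate polynomial is in the spirit of Razborov's bound for disjointness [13].

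*Proof.* Repeat the protocol so that its error is at most $0.01$, and call the new cost $\sigma=O(s)$. Put
$$d=2\sigma+7,\qquad \kappa=10d^2,\qquad \rho=\frac1{100\,T_q\,(4\kappa)^{1/q}}.\tag{1}$$
We construct a sketch that tells distance at most $\rho/2$ from distance at least $D+2$. The ratio of these distances is $O(T_qs^{2/q}D)$.

First, make the problem finite. Round both vectors to a lattice $\Gamma=\gamma\mathbb Z^N$, so fine that rounding moves a point by at most $\rho/4$. Near pairs now differ by an element of the finite set
$$\mathcal N=\{w\in\Gamma:\|w\|\le\rho\}.$$
Cut space into cubes of side $B$ with a shared random offset. Take $B$ so large that any given pair with difference in $\mathcal N$ is separated with probability at most $0.01$. The sketch includes a seven-bit random hash of the cube that contains the rounded vector, and rejects if the two hashes differ. With probability $0.99$ this rejects any pair whose difference exceeds $B$ in some coordinate. The remaining far pairs differ by an element of the finite set
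$$\mathcal F=\{z\in\Gamma:\|z\|\ge D+1,\ \|z\|_\infty\le B\}.$$

Second, turn the protocol into a function with small Fourier norm. Defer all measurements, and expand each transmitted qubit in the standard basis. The final state is
$$\sum_{t\in\{0,1\}^\sigma}\big(A_t(x)\otimes B_t(y)\big)|\Psi\rangle,$$
where $|\Psi\rangle$ is the initial shared state and the operators $A_t,B_t$ have norm at most one. Let $E$ be the user's accepting projector. The acceptance probability is $P(x,y)=\langle \xi_x|\eta_y\rangle$, where
$$|\xi_x\rangle=\bigoplus_{t,t'}(A_t^\dagger A_{t'}\otimes1)|\Psi\rangle,\qquad 
|\eta_y\rangle=\bigoplus_{t,t'}(1\otimes B_{t'}^\dagger EB_t)|\Psi\rangle .$$
Both vectors have length at most $2^\sigma$. This factorization is standard [14].

Identify the finite group $G=\Gamma/L\Gamma$ with a box of $L^N$ lattice points. Define $f(z)=\mathbb E_{y\in G}P(y+z,y)$, with addition in $G$, so that $0\le f\le1$. Expanding $\xi$ and $\eta$ in the characters $\chi$ of $G$ shows that the Fourier coefficients of $f$ are the numbers $\langle\hat\xi_\chi|\hat\eta_\chi\rangle$. By Cauchy–Schwarz and Parseval,
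$$f=\sum_\chi \hat f(\chi)\chi,\qquad \sum_\chi|\hat f(\chi)|\le4^\sigma.\tag{2}$$
For a fixed $z\in\Gamma$, the chance that $y+z$ wraps around the box tends to zero as $L$ grows. We can therefore fix $L$ so that
$$f(v)\ge0.98,\qquad f(v+z)\le0.02\qquad\text{for all }v\in\Gamma\text{ with }\|v\|\le1\text{ and all }z\in\mathcal F.\tag{3}$$

Third, we claim that there are weights $\Lambda_\chi\ge0$ with
$$\sum_\chi\Lambda_\chi\big(1-{\rm Re}\,\chi(w)\big)\le1\quad(w\in\mathcal N),\qquad 
\sum_\chi\Lambda_\chi\big(1-{\rm Re}\,\chi(z)\big)\ge4\quad(z\in\mathcal F).\tag{4}$$
Suppose not. Farkas' lemma gives weights $\alpha_w,\beta_z\ge0$, with $\sum\beta_z=1$ and $\sum\alpha_w<4$, such that for every character
$$b(\chi):=\sum_{z\in\mathcal F}\beta_z\big(1-{\rm Re}\,\chi(z)\big)\ \le\ a(\chi):=\sum_{w\in\mathcal N}\alpha_w\big(1-{\rm Re}\,\chi(w)\big).\tag{5}$$
Form a random vector $W$ by adding, for each $w\in\mathcal N$, a Poisson number of copies of $w$ with mean $\kappa\alpha_w$. Give every copy its own random sign. For $t\ge0$, form $Z_t$ independently in the same way from the $z\in\mathcal F$, with means $t\beta_z$. Then $\mathbb E\chi(W)=e^{-\kappa a(\chi)}$ and $\mathbb E\chi(Z_t)=e^{-tb(\chi)}$, so
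$$F(t):=\mathbb E f(W+Z_t)=\sum_\chi\hat f(\chi)\,e^{-\kappa a(\chi)-tb(\chi)}.\tag{6}$$
For all $t\ge0$ we have $0\le F(t)\le1$.

The expected number of terms in $W$ is at most $4\kappa$. Hence $\mathbb E\|W\|^q\le T_q^q\,4\kappa\rho^q=100^{-q}$, and $\|W\|\le1$ with probability at least $0.99$. With probability $1/e$, the sum $Z_1$ has exactly one term, which lies in $\mathcal F$. So (3) gives
$$F(0)\ge0.97,\qquad F(1)\le1-\frac{0.99\cdot0.98}{e}\le0.65.\tag{7}$$

The right side of (6) is an entire function of $t$. By (2) and (5), its modulus is at most $4^\sigma$ on the complex disc $|t|\le\kappa$. Cauchy's estimate bounds its $j$th Taylor coefficient by $4^\sigma\kappa^{-j}$. Its Taylor polynomial $p$ of degree $d$ is real, and satisfies
$$|p-F|\le4^\sigma2^{-d}<0.01\qquad\text{on }[0,\kappa/2].$$
Markov's inequality for polynomials says that a polynomial of degree $d$, whose values on an interval of length $\ell$ lie in an interval of length $h$, has derivative at most $d^2h/\ell$ in absolute value there. Thus
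$$|p(1)-p(0)|\le\frac{1.02\,d^2}{\kappa/2}=0.204.$$
But (7) gives $p(0)-p(1)\ge0.30$. This contradiction proves (4).

Last, read off the sketch. Map each $x\in\Gamma$ to $e(x)=(\sqrt{\Lambda_\chi}\,\chi(x))_\chi$, regarded as a vector in a real Euclidean space. By (4), $|e(x)-e(y)|^2$ is at most $2$ if $x-y\in\mathcal N$, and at least $8$ if $x-y\in\mathcal F$. Take a shared standard Gaussian vector $g$ and a shared uniform phase $\phi$, as in [15]. Record one random sign with mean $\cos(g\cdot e(x)+\phi)$, drawn independently for distinct input vectors. The product of the two parties' signs has expectation
$$\tfrac12e^{-|e(x)-e(y)|^2/2}.$$
This is at least $e^{-1}/2$ in the first case and at most $e^{-4}/2$ in the second. A constant number of independent signs distinguishes the cases with probability $0.99$. ∎

*Embeddings and clustering:*

Theorems 1.2 and 1.3 of [10] state that a space of dimension $N$, with a classical sketch of size $s$ and factor $D$, embeds linearly in $\ell_{1-\epsilon}$ with distortion $O(sD/\epsilon)$ for $0<\epsilon<1/3$, and in $\ell_1$ with distortion $O(sD\log N)$. Apply them to the sketch of Theorem 1. Conversely, an embedding in $\ell_{3/4}$ can be followed by the constant-size sketch of [9]. This gives a characterization.

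**Corollary 1.** *For every finite-dimensional normed space, the infimum of $s^2D$ over quantum protocols equals, up to absolute constants, the least distortion of a linear embedding in $\ell_{3/4}$. Every quantum protocol also gives a linear embedding in $\ell_1$ with distortion $O(s^2D\log N)$.*

Theorems on non-embeddability thus become quantum lower bounds. For example, the trace norm on $n\times n$ matrices needs distortion $\Omega(\sqrt n)$ to embed in $\ell_1$ [16]. Estimating the trace distance between two classically described matrices within a factor $D$ therefore takes $\Omega\big(n^{1/4}/\sqrt{D\log n}\big)$ qubits.

Linearity matters for clustering. If $A$ is the embedding in $\ell_{3/4}$, pair $Az$ with a sequence of independent symmetric $3/4$-stable variables. The result is a random linear functional of $z$, distributed as $\|Az\|_{3/4}$ times one stable variable. Store $O(\log M)$ such functionals of each vector. With high probability, their medians give any $\mathrm{poly}(M)$ prescribed distances within a factor $O(s^2D)$. These may include distances to centroids, since the sketch of a centroid is the average of the sketches of its members.

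*Optimality of the exponent:*

**Theorem 2.** *On $n\times n$ arrays, let $\|z\|=\max_i\sum_j|z_{ij}|$. This norm has a quantum protocol with factor $2$ and cost $s=O(\sqrt n\log n)$. Every classical protocol with cost $c$ and factor $D$ has $cD=\Omega(n)=\Omega(s^2/\log^2s)$.*

Both halves use known methods: distributed Grover search [17], and the information argument of [18] as developed for nested norms in [11,19].

*Proof.* Each party sketches each row in $\ell_1$ with factor $2$ and error $1/(10n)$, using $O(\log n)$ bits per row [9]. They run Grover's algorithm to look for a row whose sketches are declared far. Each of its $O(\sqrt n)$ queries costs $O(\log n)$ qubits.

For the lower bound, we may assume $m=\lceil D\rceil\le n$. Use rows in $\{0,1\}^m$, padded with zeros. For each row $i$, choose independently and uniformly a string $u$, a position $j$ and one of the two parties, and call this triple $\Delta_i$. Choose also a uniform bit $B_i$. The chosen party gets $u$ with $B_i$ added in position $j$, and the other party gets $u$. Such inputs are at distance at most one. If $\Pi$ is the transcript, including the shared randomness, then independence of the $B_i$ gives
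$$c\ge I(B;\Pi|\Delta)\ge\sum_iI(B_i;\Pi|\Delta).$$

Fix $i$. Make the other triples part of the shared randomness, and let the parties draw the other bits privately. This is a protocol for a single row. Write $\Pi_{uv}$ for the law of its transcript on inputs $u,v$. It accepts $(u,u)$ and rejects $(\bar u,u)$, where $\bar u$ is the complement of $u$.

Let $h^2(P,Q)=1-\sum\sqrt{PQ}$, so that $h$ is a Euclidean distance. We use two facts from [18]. A uniform bit that selects between two laws has mutual information at least $h^2$ with the sample. Also, for every protocol, $h^2(\Pi_{uv},\Pi_{u'v})\le2h^2(\Pi_{uv},\Pi_{u'v'})$. With $u'=u\oplus e_j$,
$$
\begin{aligned}
I(B_i;\Pi|\Delta)&\ge\tfrac12\mathbb E\big[h^2(\Pi_{uu},\Pi_{u'u})+h^2(\Pi_{u'u},\Pi_{u'u'})\big]\ge\tfrac14\mathbb E\,h^2(\Pi_{uu},\Pi_{u'u'})\\
&\ge\frac1{4m}\mathbb E\,h^2(\Pi_{uu},\Pi_{\bar u\bar u})\ge\frac1{8m}\mathbb E\,h^2(\Pi_{uu},\Pi_{\bar uu})=\Omega(1/m).
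\end{aligned}
$$
The third step is Enflo's inequality: for a map from the $m$-cube to Hilbert space, the mean squared length of a diagonal is at most $m$ times that of an edge. Summing over $i$ gives $c=\Omega(n/m)$. ∎

*Supervised cluster assignment with the trace Lasso:*

In Theorem 2, about $s^2$ classical bits recover the quantum accuracy. We now give norms for which no polynomial number of bits does so.

Let $\Phi$ be a real matrix with unit columns $v_1,\ldots,v_N$, and let $R=\|\Phi\|_{\rm op}^2$, so that $1\le R\le N$. The trace Lasso of Grave, Obozinski and Bach [12] is the sum of the singular values of $\Phi\,{\rm diag}(z)$:
$$\|z\|_\Phi={\rm tr}\Big(\sum_iz_i^2\,v_iv_i^T\Big)^{1/2}.\tag{8}$$
It was introduced for regression with correlated features, and lies between $\|z\|_2$ and $\|z\|_1$. Our examples are
$$\Phi_{n,r}=[\,I\ \ H\,]^{\otimes r},\qquad n=4^k,\quad N=(2n)^r,\quad R=2^r,\tag{9}$$
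where $H$ is the orthogonal $n\times n$ Walsh–Hadamard matrix.

**Theorem 3.** *Let $x,y$ be arbitrary vectors of $b$-bit integers, and let $0<\epsilon<1$. After each vector is separately pre-processed with a shared random seed, $\|x-y\|_\Phi$ can be estimated to relative error $\epsilon$, with probability $0.9$, using $R^2\,{\rm poly}(\epsilon^{-1},b,\log N)$ qRAM queries, or that many qubits of communication. For $\Phi=\Phi_{n,r}$, the number of gates obeys the same bound.*

*Proof.* Put $z=x-y$. The entries of $z$ may have very different sizes, so we begin with an exact formula that treats one scale at a time. For $\tau>0$ let
$$C_\tau={\rm diag}\big(\min\{1,|z_i|/\tau\}\big),\qquad K_\tau=C_\tau\Phi^T\Phi C_\tau,\qquad h(i,\tau)=\langle i|K_\tau^{1/2}|i\rangle .$$
We claim that
$$\|z\|_\Phi=\sum_i\int_0^{|z_i|}h(i,\tau)\,d\tau,\qquad R^{-1/2}\le h(i,\tau)\le1\ \text{ for }\tau\le|z_i|.\tag{10}$$
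Let $Y=\tau\Phi C_\tau$ and $A=YY^T$. On the span of the $v_i$ with $z_i\ne0$, the matrix $A$ is positive definite. The function ${\rm tr}A^{1/2}$ is continuous and piecewise smooth in $\tau$, and goes from $0$ to $\|z\|_\Phi$. Its derivative is
$$\tfrac12{\rm tr}(A^{-1/2}A')=\sum_{|z_i|>\tau}\tau\,v_i^TA^{-1/2}v_i.$$
Since $\tau K_\tau^{1/2}=(Y^TY)^{1/2}=Y^TA^{-1/2}Y$, the $i$th term is $h(i,\tau)$. This proves the identity. For $\tau\le|z_i|$ we have $\langle i|K_\tau|i\rangle=1$, and always $0\preceq K_\tau\preceq R$. The bounds follow from $K_\tau^{1/2}\succeq K_\tau/\sqrt R$ and Jensen's inequality.

Thus $\|z\|_\Phi/\|z\|_1$ is the mean of $h(i,\tau)$ when $i$ is drawn with probability $|z_i|/\|z\|_1$ and $\tau$ is uniform in $(0,|z_i|)$.

To draw $i$, replace the sub-norms stored in [1] by Indyk's sketches [9]. Let $\eta$ be a small constant times $\epsilon/\log(2N)$. The seed consists of vectors $c_1,\ldots,c_N$, each of $O(\eta^{-2}\log 2N)$ independent Cauchy variables. Store the entries of $x$, together with $\sum_{i\in J}x_ic_i$ for each dyadic interval $J$, and do the same for $y$. Each coordinate of the difference of the two sums is $\|z_J\|_1$ times a Cauchy variable. With probability $0.99$, the medians of the absolute values give all the $\|z_J\|_1$ to relative error $\eta$. Rounding the seed to multiples of $\eta$ adds relative error at most $\eta$, and with probability $0.99$ all the numbers have $O(b+\log(N/\epsilon))$ bits.

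The root of the tree gives $\|z\|_1$; output zero if it vanishes. Otherwise descend the tree, choosing each child in proportion to its estimate. Every $i$ is reached with the desired probability, up to a factor $1\pm\epsilon/10$.

To evaluate $h$, use a quantum walk [20]. Querying $x_l$ and $y_l$, rotating an ancilla and uncomputing implements $C_\tau$ as a block of a unitary. Follow it by a unitary that has $\Phi/\sqrt R$ as a block. This gives a unitary $U$ and projectors $E,E'$ with $E'UE=\Phi C_\tau/\sqrt R$. By Jordan's lemma, $V=(2E-1)(2U^\dagger E'U-1)$ satisfies
$$\langle i|V^j|i\rangle=\langle i|\,\mathsf T_{2j}\big(\sqrt{K_\tau/R}\big)|i\rangle,$$
where $\mathsf T_{2j}$ is the Chebyshev polynomial. On $[-1,1]$,
$$|t|=\sum_{j\ge0}a_j\mathsf T_{2j}(t),\qquad a_0=\frac2\pi,\qquad a_j=\frac{4(-1)^{j+1}}{\pi(4j^2-1)}\ \ (j\ge1),\qquad\sum_j|a_j|=\frac4\pi .$$
In one trial, draw $i$ and $\tau$, and draw $j$ with probability $\pi|a_j|/4$. Return zero if $j$ exceeds a cutoff $O(R/\epsilon)$. Otherwise return $(4/\pi)\,{\rm sign}(a_j)$ times the $\pm1$ outcome of a Hadamard test of $V^j$ on $|i\rangle$.

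Given $i$ and $\tau$, the mean of a trial is within $\epsilon/(10R)$ of $h(i,\tau)/\sqrt R$, which is at least $1/R$. Trials are bounded, so $O(R^2/\epsilon^2)$ of them suffice. Each uses $O(\log(2R/\epsilon))$ steps of $V$ on average. Stop if the total exceeds a hundred times this bound on its mean. Inverse polynomial precision suffices for $\tau/|z_i|$ and for the rotations, because the matrix square root is Hölder continuous.

For (9), write an index of one tensor factor as a bit followed by a string of length $\log_2n$. Apply $H$ to the string, controlled on the bit, and then apply a Hadamard gate to the bit. The block in which the bit ends as zero is $[I\ H]/\sqrt2$. All $r$ factors take $O(\log N)$ gates. ∎

For the threshold problem on real inputs, first apply the cube test from the proof of Theorem 1, with side $O(N)$. Then subtract the corner of the cube and round to multiples of $\epsilon/N$. Because $\|z\|_\infty\le\|z\|_\Phi\le\|z\|_1$, this gives factor $1+O(\epsilon)$ with $b=O(\log(N/\epsilon))$.

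The *information cost* of a classical protocol is the supremum over input distributions of $I(x;\Pi|y)+I(y;\Pi|x)$. It measures what the parties learn about each other's vectors, and never exceeds the number of bits sent. The following bound is proved in the supplementary material.

**Theorem 4.** *A classical protocol with factor $1.02^r$ for the trace Lasso of $\Phi_{n,r}$, with any number of rounds, has information cost $\mathcal I$ satisfying*
$$\mathcal I+1=\Omega\Big(\frac{n^{1/4}}{r^2\log^3n}\Big).$$

Take $k=2^r$ in (9). Then $R$ and $\log N$ are both $2^{O(r)}$, and so is the quantum cost. The classical bound is $2^{\Omega(2^r)}$.

**Corollary 2.** *There is a constant $c>0$ such that, for arbitrarily large $s$, an explicit norm has a quantum protocol with cost $s$ and factor $1.001$, while every classical protocol with factor $s^c$ sends, and reveals, more than $2^{s^c}$ bits.*

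The case $r=1$ concerns the assignment task of [1]. The owner holds two clusters of $M$ vectors with $b$-bit integer entries. The user wants to know which centroid is nearer to the user's own vector, given that the two distances differ by a factor of at least $1.005$. The stored tables are linear in the data, so the owner can maintain the table of a cluster's sum as members are inserted. Two uses of Theorem 3 then make the assignment. The classical half of the next statement is proved after Theorem 4.

**Corollary 3.** *In the trace Lasso of $[I\ H]$, with the centroids pre-processed, cluster assignment with margin $1.005$ takes ${\rm poly}(b,\log MN)$ quantum time and qubits of communication. Already for a constant $b$, every classical protocol has information cost $\Omega(N^{1/4}/\log^3N)$ for large $N$.*

*Discussion:*

Distance estimation with $s$ qubits can be exponentially cheaper than classical estimation at the same accuracy. In every norm, however, the advantage disappears once the accuracy is relaxed by a factor $O(s^2)$. Logarithmic-time quantum algorithms of the kind proposed in [1], if they work for all pairs of vectors, are therefore confined to norms within a polylogarithmic factor of a subspace of $\ell_1$. The trace Lasso shows that real advantages exist inside that class.

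Theorem 1 bounds the size of the sketch, and hence the time to compare two stored vectors. It does not bound the time to construct the sketch. It also needs the protocol to work on sums of short vectors, so it does not apply to algorithms that are correct only on a restricted set of data. The embedding conclusion fails for general metric spaces, even classically [21]. The exponent in Theorem 1 is optimal, but we have not determined the best exponent for the factor in Corollary 2.

*References:*

[1] S. Lloyd, M. Mohseni, P. Rebentrost, 'Quantum algorithms for supervised and unsupervised machine learning,' arXiv:1307.0411.

[2] E. Tang, *Phys. Rev. Lett.* **127**, 060503 (2021); arXiv:1811.00414.

[3] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, C. Wang, *Proc. STOC* (2020); arXiv:1910.06151.

[4] R. Raz, 'Exponential separation of quantum and classical communication complexity,' *Proc. STOC* (1999).

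[5] B. Klartag, O. Regev, 'Quantum one-way communication can be exponentially stronger than classical communication,' *Proc. STOC* (2011).

[6] D. Gavinsky, 'Entangled simultaneity versus classical interactivity in communication complexity,' arXiv:1602.05059.

[7] S. Arunachalam, U. Girish, N. Lifshitz, 'One clean qubit suffices for quantum communication advantage,' arXiv:2310.02406.

[8] J.F. Doriguello, A. Montanaro, 'Quantum sketching protocols for Hamming distance and beyond,' arXiv:1810.12808.

[9] P. Indyk, *J. ACM* **53**, 307 (2006).

[10] A. Andoni, R. Krauthgamer, I. Razenshteyn, 'Sketching and embedding are equivalent for norms,' *Proc. STOC* (2015); arXiv:1411.2577.

[11] A. Andoni, T.S. Jayram, M. Pătraşcu, 'Lower bounds for edit distance and product metrics via Poincaré-type inequalities,' *Proc. SODA* (2010).

[12] E. Grave, G. Obozinski, F. Bach, 'Trace Lasso: a trace norm regularization for correlated designs,' arXiv:1109.1990.

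[13] A.A. Razborov, *Izv. Math.* **67**, 145 (2003).

[14] N. Linial, A. Shraibman, *Random Struct. Algorithms* **34**, 368 (2009).

[15] A. Rahimi, B. Recht, 'Random features for large-scale kernel machines,' *Proc. NIPS* (2007).

[16] G. Pisier, *Compositio Math.* **37**, 3 (1978); see also Section 1.3 of [10].

[17] H. Buhrman, R. Cleve, A. Wigderson, 'Quantum vs. classical communication and computation,' *Proc. STOC* (1998).

[18] Z. Bar-Yossef, T.S. Jayram, R. Kumar, D. Sivakumar, *J. Comput. Syst. Sci.* **68**, 702 (2004).

[19] T.S. Jayram, D.P. Woodruff, 'The data stream space complexity of cascaded norms,' *Proc. FOCS* (2009).

[20] A. Gilyén, Y. Su, G.H. Low, N. Wiebe, *Proc. STOC* (2019); arXiv:1806.01838.

[21] S. Khot, A. Naor, arXiv:1810.04321.

[22] D. Shepherd, *Quantum complexity: restrictions on algorithms and architectures*, Ph.D. thesis, University of Bristol (2010).

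[23] Y. Zhang, C. Shao, 'Exponential quantum-classical query separations for cyclic Forrelation,' arXiv:2610.41694.

[24] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).

&nbsp;

*Supplementary material:*

This supplement proves Theorem 4 and the classical half of Corollary 3. For $r=1$, the norm of a zero-one vector is ${\rm tr}\sqrt{P+Q}$ for two projectors $P,Q$. We make the projectors nearly commute by means of a hidden subspace, show that this lowers the norm, and show that classical parties cannot detect it. Shepherd [22] used a hidden subspace to bound the deterministic query complexity of a related trace; see [23] for recent query separations. Our rectangle argument follows the outline of Gavinsky's [6], and Lemma 2 below is a version of his lemma on noisy matchings, adapted to small noise rates.

We identify bits with signs, so that addition modulo two becomes the pointwise product. For a random sign vector $x$ of length $m$, its *deficiency* is $m\ln2-H(x)$, with entropy in nats. Write $\delta(x)$ for its total variation distance from uniform.

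*The two distributions:*

Index coordinates by $\mathbb F_2^{2k}$, and put $\theta=10^{-4}/k$. A *flag* is a chain of subspaces $S_0\subset S_1\subset\cdots\subset S_k$ with $\dim S_j=j$. Given a flag, let $u_j$ and $e_j$ be independent random sign functions that are constant on the cosets of $S_j$. Their values on different cosets are independent. Each value of $u_j$ is uniform, and each value of $e_j$ is $-1$ with probability $\theta/2$. The *mask* of the flag is
$$u_k\,e_{k-1}\cdots e_1e_0.\tag{S1}$$

Choose a uniform $k$-dimensional subspace $S$, a uniform flag ending at $S$, and a uniform flag ending at $S^\perp$. Call this pair of flags $\omega$. Each of the two flags, taken alone, is uniform among all flags. Given $\omega$, let $\zeta\in\{\pm1\}^{2n}$ consist of independent masks of the two flags. Define two distributions of inputs.

- Under $\mu_0$, the vectors $x,y$ of length $2n$ are independent and uniform.
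- Under $\mu_1$, they are $x=w\zeta_1$ and $y=w\zeta_2$, where $w$ is uniform and $\zeta_1,\zeta_2$ are independent copies of $\zeta$ for the same random $\omega$.

In both cases $x$ is uniform and independent of $x\oplus y$. When computing distances we regard $x,y$ as zero-one vectors. The norm (8) ignores signs, so $\|x-y\|_\Phi=\|x\oplus y\|_\Phi$.

**Lemma 1.** *Let $\Phi=[I\ H]$. Except with probability $O(e^{-\Omega(\sqrt n)})$, the distance $\|x-y\|_\Phi$ is at least $0.874n$ under $\mu_0$ and at most $0.855n$ under $\mu_1$.*

*Proof.* Write $x\oplus y=(a,b)$. The distance is ${\rm tr}\sqrt{P+Q}$, with $P={\rm diag}(a)$ and $Q=H\,{\rm diag}(b)H$. Changing one bit changes it by at most one. Let $\overline{\rm tr}={\rm tr}/n$.

Under $\mu_0$, put $U=2P-1$, $V=2Q-1$ and $K=(U+V)/2$. Then $P+Q=1+K$, $\|K\|_{\rm op}\le1$, and $K$ has the same law as $-K$. We have $\mathbb E\,\overline{\rm tr}\,UV=0$. Averaging $UVU$ over $U$ leaves the diagonal of $V$, which is the constant $\overline{\rm tr}\,V$. So $\mathbb E\,\overline{\rm tr}\,UVUV=\mathbb E(\overline{\rm tr}\,V)^2=1/n$. It follows that
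$$\mathbb E\,\overline{\rm tr}K^2=\frac12,\qquad\mathbb E\,\overline{\rm tr}K^4=\frac38+\frac1{8n}.$$
On $[-1,1]$, the even part of $\sqrt{1+t}$ is $1-\sum_{j\ge1}\gamma_jt^{2j}$, where $\gamma_j>0$, $\gamma_1=1/8$ and $\sum\gamma_j=1-1/\sqrt2$. Since $K^{2j}\preceq K^4$ for $j\ge2$,
$$\mathbb E\,\overline{\rm tr}\sqrt{P+Q}\ \ge\ 1-\frac1{16}-\Big(\frac78-\frac1{\sqrt2}\Big)\Big(\frac38+\frac1{8n}\Big)\ \ge\ 0.8745-\frac1n.\tag{S2}$$
The bounded differences inequality gives the first claim.

Under $\mu_1$, first omit all the factors $e_j$. Then $a$ is invariant under translation by $S$, and $b$ under translation by $S^\perp$. The Fourier transform of $b$ is supported on $S$, so $Q$ is a linear combination of translations by elements of $S$. Hence $P$ and $Q$ commute, and
$$\overline{\rm tr}\sqrt{P+Q}=\overline{\rm tr}P+\overline{\rm tr}\,Q-(2-\sqrt2)\,\overline{\rm tr}\,PQ .$$
The diagonal of $Q$ is constant, so $\overline{\rm tr}\,PQ=\overline{\rm tr}P\cdot\overline{\rm tr}\,Q$. Each factor is an average of $\sqrt n$ independent uniform bits. Since $1-(2-\sqrt2)/4<0.8536$, Hoeffding's inequality bounds the expression by $0.854$ with the stated probability.

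Now restore the $e_j$. In each of the four masks, a given position changes with probability at most $k\theta/2$. The changes in the $\sqrt n$ different cosets of $S_k$ are independent. The expected total number of changes is at most $2\cdot10^{-4}n$. By Hoeffding's inequality again, it is at most $10^{-3}n$ with the stated probability. ∎

*Masking a vector of high entropy:*

**Lemma 2.** *Let $x\in\{\pm1\}^m$ have deficiency $c$. Let $\mathcal M$ be an independent random perfect matching that contains each pair with probability $1/(m-1)$. Given $\mathcal M$, let $u$ be uniform among the sign vectors that are constant on its pairs. Let $e$ have independent entries, each $-1$ with probability $\theta/2$. Then*
$$\mathbb E_{\mathcal M}\,\delta(xue)\le15\Big(\frac{c+1}{\theta\sqrt m}\Big)^{1/2}.$$

*Proof.* Densities are taken with respect to the uniform distribution. Hypercontractivity [24] states that $\sum_A\lambda^{|A|}\hat\varphi(A)^2\le\|\varphi\|_{1+\lambda}^2$ for $0\le\lambda\le1$. For a density $\varphi\le e^L$, the choice $\lambda=1/(L+1)$ gives
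$$\sum_{|A|=2}\hat\varphi(A)^2\le e^2(L+1)^2.\tag{S3}$$

Suppose first that the density of $x$ is at most $e^L$. Multiplying by the noise vector amounts to keeping the coordinates in a random set $J$, each with probability $1-\theta$, and replacing the rest by uniform signs. Given $J$ and $\mathcal M$, the vector $xue$ is uniform apart from the products $x_ax_b$ over the pairs of $\mathcal M$ inside $J$.

Write $\beta_{ab}(A)=\mathbb E[x_ax_b|x_A]$. A sign with mean $\beta$ has deficiency at most $\beta^2$. The products over the other pairs are functions of $x_{J\setminus\{a,b\}}$. By the chain rule, the deficiency of $xue$ given $J$ and $\mathcal M$ is therefore at most
$$\sum_{\{a,b\}\in\mathcal M,\ a,b\in J}\mathbb E\,\beta_{ab}(J\setminus\{a,b\})^2 .$$
The event $a,b\notin J$ has probability $\theta^2$ and is independent of $J\setminus\{a,b\}$. Average over $\mathcal M$ and $J$, and use the convexity of deficiency. The mean deficiency of $xue$ given $\mathcal M$ is at most
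$$\frac1{\theta^2(m-1)}\ \mathbb E\sum_{a<b,\ a,b\notin J}\beta_{ab}(J)^2.\tag{S4}$$

Let $\varphi_J$ be the density of $x_J$, and put $Y=\max\{0,-\ln\varphi_J(x_J)\}$. Then $\Pr[Y>t]\le e^{-t}$. Given $x_J$, the other coordinates have density at most $e^{L+Y}$. By (S3), the expectation in (S4) is at most $e^2\,\mathbb E(L+1+Y)^2\le5e^2(L+1)^2$. Pinsker's inequality now gives
$$\mathbb E_{\mathcal M}\,\delta(xue)\le\frac{7(L+1)}{\theta\sqrt m}.\tag{S5}$$

For a general density $\varphi$, put $\gamma=((c+1)/(\theta\sqrt m))^{1/2}$. We may assume $\gamma\le1/2$. Let $L_0=(c+1)/\gamma\ge2$. Since $\mathbb E\max\{0,\ln\varphi(x)\}\le c+1$, the event $\varphi(x)>e^{L_0}$ has probability at most $\gamma$. Conditioning on its complement leaves a density at most $e^{L_0+1}$. So (S5) gives the bound $\gamma+7(L_0+2)/(\theta\sqrt m)\le15\gamma$. ∎

Write $\varepsilon(c)=15k\big((c+1)/(\theta n^{1/4})\big)^{1/2}$. This function is increasing and concave.

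**Lemma 3.** *If $x\in\{\pm1\}^{2n}$ has deficiency $c$ and is independent of $\omega$ and $\zeta$, then $\mathbb E_\omega\,\delta(x\zeta)\le2\varepsilon(c)$.*

*Proof.* First take a vector $v$ of length $n$ and deficiency $c$, and one uniform flag. Interpolate through the vectors $v\,u_j\,e_{j-1}\cdots e_0$, for $0\le j\le k$. The first is uniform, and the last is $v$ times the mask. For a fixed flag, the total variation distance between steps $j+1$ and $j$ is at most that between $v\,u_{j+1}e_j$ and $v\,u_j$.

Fix $S_j$ and a representative of each of its $m\ge\sqrt n$ cosets. Describe $v$ by its values $\bar v$ on the representatives, and the ratios $v^*$ of its other values to those on their representatives. Multiplication by a function constant on cosets changes only $\bar v$, and multiplication by $u_j$ makes $\bar v$ uniform. Given $v^*$, the vector $\bar v$ has mean deficiency at most $c$.

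Given $S_j$, the space $S_{j+1}$ is obtained by adjoining a uniform nonzero element of the quotient. Translation by this element is a matching of the cosets that contains each pair with probability $1/(m-1)$. Lemma 2 and concavity bound the mean distance for this step by $\varepsilon(c)/k$. The $k$ steps together contribute at most $\varepsilon(c)$.

Now write $x=(x',x'')$ and $\zeta=(\zeta',\zeta'')$. For fixed $\omega$, replacing the first half by an independent uniform vector and using the triangle inequality gives
$$\delta(x\zeta)\le\mathbb E_{x''}\,\delta(x'\zeta'\mid x'')+\delta(x''\zeta'').$$
Each term involves just one of the two flags, so their correlation plays no part. The deficiency of $x''$ and the mean deficiency of $x'$ given $x''$ are both at most $c$. Apply the first part to each term. ∎

*The bound on protocols:*

**Lemma 4.** *Suppose that a classical protocol has $I(x;\Pi)+I(y;\Pi)\le\mathcal I$ under $\mu_0$. Then the laws $P_0,P_1$ of its transcript under $\mu_0,\mu_1$ are at total variation distance at most $4\varepsilon(\mathcal I)$.*

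*Proof.* Under $\mu_0$, the inputs remain independent given a transcript $\pi$. Call their conditional densities $\varphi_\pi$ and $\psi_\pi$. The mean deficiency of each is at most $\mathcal I$. By Bayes' rule, the law of the transcript on inputs $x,y$ has density $\varphi_\pi(x)\psi_\pi(y)$ with respect to $P_0$. Consequently
$$\frac{dP_1}{dP_0}(\pi)=\mathbb E_\omega\mathbb E_w\big[\varphi_{\pi,\omega}(w)\,\psi_{\pi,\omega}(w)\big],\qquad\varphi_{\pi,\omega}(w)=\mathbb E[\varphi_\pi(w\zeta)\mid\omega],\tag{S6}$$
and likewise for $\psi$. These are the densities of $x\zeta$ and $y\zeta$ given $\pi$ and $\omega$, where $\omega$ is drawn independently of the run under $\mu_0$.

For $a,b\ge0$ we have $1-ab\le(1-a)_++(1-b)_+$. For a density $\varphi$, the mean of $(1-\varphi)_+$ is its distance from uniform. Hence
$$\Big(1-\frac{dP_1}{dP_0}(\pi)\Big)_+\le\mathbb E_\omega\big[\delta(x\zeta\mid\pi)+\delta(y\zeta\mid\pi)\big].$$
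Average over $\pi$ with law $P_0$, and use Lemma 3 and concavity. ∎

*Proof of Theorem 4.* We may assume that $n$ is large and $r\le n^{1/8}$, since otherwise the bound is trivial. Draw independent vectors $a_1,\ldots,a_r\in\{0,1\}^{2n}$, each distributed as $x\oplus y$ under either $\mu_0$ or $\mu_1$. Give the parties a uniform $\mathbf x\in\{0,1\}^N$ and
$$\mathbf y=\mathbf x\oplus(a_1\otimes\cdots\otimes a_r).$$
Singular values multiply under tensor products, so the distance between $\mathbf x$ and $\mathbf y$ is the product of the norms of the $a_j$. By Lemma 1, with probability $1-o(1)$ it is at least $(0.874n)^r$ if all factors come from $\mu_0$, and at most $(0.855n)^r$ if all come from $\mu_1$. As $0.874/0.855>1.02$, the rescaled protocol's acceptance probabilities in these two cases differ by at least $1/4$. Switch the factors from $\mu_0$ to $\mu_1$ one at a time. At some position $j$ the acceptance probability changes by at least $1/(4r)$.

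This gives a protocol that distinguishes $\mu_0$ from $\mu_1$. On inputs $x,y$ of length $2n$, the parties use shared randomness to draw the other factors and a uniform $\mathbf w\in\{0,1\}^N$. They run the given protocol on
$$\mathbf x=\mathbf w\oplus(a_1\otimes\cdots\otimes x\otimes\cdots\otimes a_r),\qquad 
\mathbf y=\mathbf w\oplus(a_1\otimes\cdots\otimes y\otimes\cdots\otimes a_r),$$
with $x$ and $y$ in position $j$. These inputs have exactly the laws of the two neighboring cases.

Under $\mu_0$, and for each value of the new shared randomness, $\mathbf x$ and $\mathbf y$ are independent. Therefore $I(x;\Pi)+I(y;\Pi)\le\mathcal I$. Lemma 4 gives
$$\frac1{4r}\le60k\Big(\frac{10^4\,k\,(\mathcal I+1)}{n^{1/4}}\Big)^{1/2}.$$
Since $k=\frac12\log_2n$, this is the theorem. ∎

*Proof of the classical bound in Corollary 3.* Let $\mathbf 1$ be the all-ones vector, and let $y$ be uniform in $\{0,1\}^{2n}$, as it is under both distributions. For large $n$, the function $\mathbb E\|y-t\mathbf 1\|_\Phi$ is at least $0.874n$ at $t=0$ by (S2). It equals $n/\sqrt2$ at $t=1/2$, and has Lipschitz constant at most $2n$. So some multiple $t$ of $10^{-4}$ makes it $(0.865\pm0.001)n$. By bounded differences, $\|y-t\mathbf 1\|_\Phi$ lies between $0.863n$ and $0.867n$ with probability $1-o(1)$.

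Let the owner's clusters consist of copies of $x$ and of $t\mathbf 1$, and give the user $y$. Multiplying by $10^4$ makes all entries bounded integers. By Lemma 1, with probability $1-o(1)$ the first centroid is nearer under $\mu_1$ and the second is nearer under $\mu_0$, in each case by a factor exceeding $1.005$. A protocol for assignment thus distinguishes $\mu_0$ from $\mu_1$ with constant advantage. Appending its answer to the transcript adds $O(1)$ to the information cost. Lemma 4, with $N=2n$, completes the proof. ∎
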